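# Finite-Time Average Consensus on Known Undirected Graphs Using Convex Combinations of Outdated Feedback, Without Extra Control Effort

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplacian average consensus algorithm can be accelerated by replacing its disagreement feedback with a convex combination of the current value and one outdated value. The rate then grows by a factor of at most $\mathrm e$. We determine what is possible when each agent uses its own convex combination of arbitrarily many outdated values. The graph is fixed, connected, undirected and known to the designer, and all memories start at zero. If the weights may have exponentially fading tails, they can be chosen so that the agents reach the exact average in finite time. The algorithm remains linear and time-invariant, its peak control effort for static inputs does not exceed that of the delay-free algorithm, and it keeps the standard bound on the tracking error. If no delay may exceed $H$, the best rate under the same constraints is $\Theta(\ln H)$ as $H\to\infty$, with constants that depend on the graph. Neither conclusion holds for weights common to all agents, unless the nonzero Laplacian eigenvalues all coincide. These are existence and order results: we do not optimize the settling time or the number of delays.

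## I. Introduction

In average consensus, networked agents use local interactions to compute or track the mean of their reference signals [2], [3]. In the standard algorithm, each agent integrates its disagreement with its neighbors. The error decays at a rate $\rho_0$ equal to the second smallest eigenvalue of the weighted Laplacian. A larger gain speeds this up but demands larger control inputs. The real question is how much speed is available at a given effort.

Outdated feedback provides some. Cao and Ren [4] delayed half of the feedback and obtained a higher rate without extra effort. Delaying all of it gives at most $\mathrm e\rho_0$ [5], [6]. Moradian and Kia [1] studied the whole family in which a fraction $\mathsf k$ of the feedback is delayed. They identified the convex combinations, $\mathsf k\in(0,1]$, as the ones that need no extra effort, and their bound on the rate over this range is again $\mathrm e\rho_0$. Protocols with several intentional delays are tuned in [7]. In discrete time, additional memory common to all agents does not improve the worst-case rate beyond what one memory slot achieves [8], [9]. Numerical optimization shows that heterogeneous gains can improve convergence [10]. In all of these works the error decays at a finite exponential rate.

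Finite-time convergence has been obtained by other means. These include discontinuous feedback [11], linear processing of discrete-time iterates [12], [13], and periodic delayed feedback [14]. Continuous-time deadbeat observers and controllers are also time-invariant and use delay elements [15], [16], but their weights are not required to be convex. Convexity is a serious restriction: each input must be an average of values that the delay-free law would have applied along the same trajectory.

In this paper, we keep the convexity requirement of [1] and let each agent have its own distribution of delays. For every fixed, connected, undirected graph, with zero initial memory, we prove the following.

1. There are convex weights, with exponentially fading tails, for which the agents reach the exact average in finite time (Theorem IV.1).
2. With finitely many delays, none longer than $H$, convex weights achieve a rate of at least $c\ln H$ for large $H$, where $c>0$ depends on the graph (Theorem IV.2). No weights of bounded total variation achieve a higher order, even if they are signed and link-dependent (Theorem IV.3).
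3. Both designs can be chosen to respect the peak effort of the delay-free algorithm for static inputs, together with its tracking bound. Alternatively, they can be chosen arbitrarily close to any stable convex design of [1], so that its transient is retained.

So the factor $\mathrm e$ is a feature of one common delay, and the effort constraint alone places no limit on the rate. The weights are computed offline from the whole Laplacian. At run time, an agent needs only its own disagreement history.

The proof has two parts. First, Kron reduction [17] lets us close the loops one at a time, in the spirit of sequential design [18]. Each step leaves a scalar problem. Second, we solve that problem with nonnegative weights. We add a faint exponential tail to the weights and then truncate either the closed-loop response or the kernel of its logarithmic derivative. The tail absorbs the signed corrections that truncation creates. In the second case, positivity follows from a perturbed form of the integral equation of Dickman's function [19].

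*Organization:* Section II collects notation and known results, and Section III formulates the problem. Section IV contains the main results. Section V illustrates them on the network of [1], and Section VI concludes. The appendices solve the scalar problem.

## II. Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. We set $\mathbf J=\frac1N\mathbf 1\mathbf 1^\top$ and $\boldsymbol\Pi=\mathbf I-\mathbf J$. Functions and measures of time are real and vanish for $t<0$, and a function $f$ is identified with the measure $f(t)\,\mathrm dt$. The unit mass at $\tau$ is $\delta_\tau$, convolution is $*$, and $\hat\nu$ is the Laplace transform of $\nu$. We use the weighted norms

$$\|\nu\|_{1,\sigma}=\int \mathrm e^{\sigma t}\,\mathrm d|\nu|(t),\qquad \|f\|_{\infty,\sigma}=\operatorname*{ess\,sup}_{t\ge0}\ \mathrm e^{\sigma t}|f(t)|.$$

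They satisfy $\|\nu*f\|_{p,\sigma}\le\|\nu\|_{1,\sigma}\|f\|_{p,\sigma}$ for $p\in\{1,\infty\}$.

Two classes of rapidly decaying functions are needed:

- $\mathcal F_1$ consists of the bounded functions of compact support.
- $\mathcal F_2$ consists of the functions with $|f(t)|\le C\mathrm e^{-ct\ln(1+t)}$ for some $C,c>0$.

For either class $\mathcal F$, let $\mathcal F^+$ consist of the finite combinations of point masses plus an element of $\mathcal F$. Let $\hat{\mathcal F}^+$ be the set of their transforms, which are entire functions. The class $\mathcal F^+$ is closed under sums and convolutions, and $\mathcal F^+*\mathcal F\subset\mathcal F$. If $\nu\in\mathcal F^+$, then $t\mapsto\nu((t,\infty))$ belongs to $\mathcal F$.

The *resolvent* of a matrix measure $\mathbf A$ is the solution of $\dot{\mathbf Z}=-\mathbf A*\mathbf Z$, $\mathbf Z(0)=\mathbf I$. Its transform is $(s\mathbf I+\hat{\mathbf A})^{-1}$.

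**Lemma II.1** (Paley–Wiener criterion [20, Ch. 3]). If $\|\mathbf A\|_{1,\sigma}<\infty$ and $\det(s\mathbf I+\hat{\mathbf A}(s))\ne0$ for $\operatorname{Re}s\ge-\sigma$, then $\|\mathbf Z\|_{p,\sigma}$ and $\|\dot{\mathbf Z}\|_{p,\sigma}$ are finite for $p\in\{1,\infty\}$.

The agents interact over a connected undirected graph $\mathcal G$ with $N\ge2$ nodes, weights $a_{ij}$, and largest weighted degree $d_{\max}$. Its Laplacian $\mathbf L$ has eigenvalues $0<\lambda_2\le\dots\le\lambda_N$. The algorithm's gain is fixed and absorbed into the weights, so $\rho_0=\lambda_2$.

**Lemma II.2** (Kron reduction [17]). Write the Laplacian of a connected undirected graph as $\begin{bmatrix}d&-\mathbf a^\top\\-\mathbf a&\mathbf L'\end{bmatrix}$. Then $\mathbf L^{\mathrm r}=\mathbf L'-\mathbf a\mathbf a^\top/d$ is the Laplacian of a connected undirected graph with one node fewer. Its nonzero eigenvalues lie between the smallest and largest nonzero eigenvalues of the original Laplacian.

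## III. Problem Definition

Agent $i$ has a reference $\mathsf r^i$, measures the disagreement $y^i=[\mathbf L\mathbf x]_i$, and runs

$$\dot x^i=u^i+\dot{\mathsf r}^i,\qquad u^i(t)=-\int_{[0,t]}y^i(t-\tau)\,\mathrm d\mu_i(\tau),\qquad x^i(0)=\mathsf r^i(0).\tag{1}$$

Each *kernel* $\mu_i$ is a probability measure on $[0,\infty)$. As in [1], the memory is zero before $t=0$. The delay-free algorithm has $\mu_i=\delta_0$. The convex designs of [1] have $\mu_i=(1-\mathsf k)\delta_0+\mathsf k\delta_\tau$ for all $i$.

Let $\mathbf M=\operatorname{Diag}(\mu_i)$, $\mathbf K=\hat{\mathbf M}$, and $\Phi(s)=\det(s\mathbf I+\mathbf K\mathbf L)/s$. Let $\mathbf X$ be the resolvent of $\mathbf M\mathbf L$, and put $\mathbf E=\mathbf X-\mathbf J$. Then $\mathbf E\mathbf 1=\mathbf 0$, and the tracking error is

$$\mathbf x(t)-\mathsf r^{\rm avg}(t)\mathbf 1=\mathbf E(t)\boldsymbol{\mathsf r}(0)+\int_0^t\mathbf E(t-\zeta)\,\mathrm d\boldsymbol{\mathsf r}(\zeta).\tag{2}$$

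The *rate of convergence* is the supremum of all $\sigma$ with $\|\mathbf E\|_{\infty,\sigma}<\infty$.

Our objective is to make $\mathbf E$ decay as fast as possible while keeping two guarantees of the delay-free algorithm.

**(P1) Effort.** For all static references, $\|\mathbf u(t)\|_\infty\le\|\mathbf L\mathbf x(0)\|_\infty$ for all $t\ge0$. The right side is exactly the peak effort of the delay-free algorithm.

**(P2) Tracking.** If $\|\boldsymbol\Pi\dot{\boldsymbol{\mathsf r}}(t)\|\le\gamma$ almost everywhere, then $\limsup_{t\to\infty}|x^i(t)-\mathsf r^{\rm avg}(t)|\le\gamma/\rho_0$ for all $i$.

We also want to retain a good transient. A finitely supported probability measure $\mu^0$ is a *baseline with margin* $\bar\rho>0$ if

$$s+\lambda\hat\mu^0(s)\ne0\quad\text{for }\operatorname{Re}s>-\bar\rho,\ \lambda\in[\lambda_2,\lambda_N].\tag{3}$$

The kernel $\delta_0$ is a baseline with margin $\lambda_2$. A convex design of [1] with an admissible delay is stable for every $\lambda\in(0,\lambda_N]$, so by compactness it too is a baseline. A superscript $0$ refers to (1) with all kernels equal to $\mu^0$. Given $\beta\in(0,\bar\rho)$ and $\epsilon>0$, the third property is:

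**(P3) Transient.** $\|\mathbf E(t)-\mathbf E^0(t)\|+\|\dot{\mathbf E}(t)-\dot{\mathbf E}^0(t)\|\le\epsilon\,\mathrm e^{-\beta t}$ for all $t\ge0$.

## IV. Accelerating Average Consensus Using Agent-Dependent Outdated Feedback

Fix a baseline $\mu^0$ with margin $\bar\rho$, and let $t_0=\frac18\min\{1/\bar\rho,1/d_{\max}\}$. A *$(\beta,\epsilon_0)$-modification* is a kernel $\mu=(1-\eta)\mu^0+m$, where $\eta\in[0,1]$ and $m$ is a nonnegative measure on $(0,\infty)$ of mass $\eta$ that satisfies

$$\|m\|_{1,\beta}\le\epsilon_0,\qquad m((0,t_0])\le\eta/8.\tag{4}$$

In particular, $\mu^0$ itself is a modification, with $\eta=0$. We call a Laplacian *admissible* if its graph is connected and undirected and its nonzero eigenvalues lie in $[\lambda_2,\lambda_N]$. By Lemma II.2, Kron reduction preserves admissibility.

We first show that small modifications keep all the required properties.

**Lemma IV.1** (Stability and transient). Fix an admissible Laplacian on at least two nodes, $\beta\in(0,\bar\rho)$ and $\epsilon>0$. If $\epsilon_0$ is small enough, then for any $(\beta,\epsilon_0)$-modifications $\mu_i$ we have $\Phi(s)\ne0$ on $\operatorname{Re}s\ge-\beta$, $\mathbf E(t)\to\mathbf 0$, and (P3).

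*Proof.* Write $\mathbf L=\mathbf R\boldsymbol\Lambda\mathbf R^\top$, where the columns of $\mathbf R$ are orthonormal eigenvectors for the nonzero eigenvalues. Let $\mathbf Z$ be the resolvent of $\mathbf A=\mathbf R^\top\mathbf M\mathbf R\boldsymbol\Lambda$. Then

$$\Phi=\det(s\mathbf I+\hat{\mathbf A}),\qquad \mathbf R^\top\mathbf X=\mathbf Z\mathbf R^\top,\qquad \dot{\mathbf X}=-\mathbf M*(\mathbf R\boldsymbol\Lambda\mathbf Z\mathbf R^\top).\tag{5}$$

By (3) and Lemma II.1, $\mathbf Z^0$ has finite $(1,\beta)$ and $(\infty,\beta)$ norms. Since $\eta\le\epsilon_0$, we have $\|\mathbf A-\mathbf A^0\|_{1,\beta}=O(\epsilon_0)$. The Neumann series for

$$\mathbf Z=\mathbf Z^0-\mathbf Z^0*(\mathbf A-\mathbf A^0)*\mathbf Z$$

shows that $\mathbf Z-\mathbf Z^0=O(\epsilon_0)$ in both norms. Hence $\hat{\mathbf Z}$ inverts $s\mathbf I+\hat{\mathbf A}$ on $\operatorname{Re}s\ge-\beta$, and $\Phi\ne0$ there. Also $\dot{\mathbf X}-\dot{\mathbf X}^0=O(\epsilon_0)$ in both norms.

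The limit $\mathbf X(\infty)$ exists and satisfies $\mathbf R^\top\mathbf X(\infty)=\mathbf 0$. Because $\mathbf K(0)=\mathbf I$ and $\mathbf 1^\top\mathbf R=\mathbf 0$, (5) gives $\mathbf 1^\top\int_0^\infty\dot{\mathbf X}=\mathbf 0$. Thus $\mathbf X(\infty)=\mathbf J$ and $\mathbf E(t)=-\int_t^\infty\dot{\mathbf X}$, which yields (P3). ∎

**Lemma IV.2** (Effort and tracking). Let $\mu^0=\delta_0$ and $\beta\in(0,\lambda_2)$. If $\epsilon_0$ is small enough, any $(\beta,\epsilon_0)$-modifications satisfy (P1) and (P2) on $\mathcal G$.

*Proof.* By Lemma IV.1, we may assume (P3) with $\epsilon$ as small as we like. Each row of $\mathbf E^0(t)=\mathrm e^{-\mathbf Lt}\boldsymbol\Pi$ has norm at most $\sqrt{1-1/N}\,\mathrm e^{-\lambda_2t}$. By (2), the ultimate error is at most $\gamma(\sqrt{1-1/N}/\lambda_2+\epsilon/\beta)$. This proves (P2) for small $\epsilon$.

For (P1), normalize $\|\mathbf y(0)\|_\infty=1$. The matrix $\mathrm e^{-\mathbf Lt_0}$ is stochastic, with entries at least some $\pi_0>0$. Since $\mathbf y(0)\perp\mathbf 1$, we get $\|\mathrm e^{-\mathbf Lt}\mathbf y(0)\|_\infty\le1-N\pi_0$ for $t\ge t_0$. We have $\mathbf u(t)=\dot{\mathbf E}(t)\mathbf L^\dagger\mathbf y(0)$, where $\mathbf L^\dagger$ is the pseudoinverse. Hence (P3) with small $\epsilon$ gives (P1) for $t\ge t_0$.

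On $[0,t_0]$, put $\mathbf v=-\mathbf u$, so that $\dot{\mathbf y}=-\mathbf L\mathbf v$. Gronwall's inequality gives $\|\mathbf y\|_\infty\le\mathrm e^{2d_{\max}t_0}\le2$. By (4),

$$|v^i-(1-\eta_i)y^i|\le\eta_i/4.$$

Suppose that $V=\sup_{[0,t_0]}\|\mathbf v\|_\infty>1$. Define $w=V-(1-\eta_i)y^i+\eta_i/4$. Then

$$w\ge V-v^i\ge0,\qquad V-v^i\ge w-\eta_i/2.$$

Moreover $\dot y^i=\sum_ja_{ij}(v^j-v^i)\le d_{\max}w$, so $\dot w\ge-d_{\max}w$. Therefore $w\ge w(0)/2\ge(V-1)/2+5\eta_i/8$ on $[0,t_0]$, and so $v^i\le(V+1)/2$. The same argument applied to $-\mathbf x$ gives $-v^i\le(V+1)/2$. Thus $V\le(V+1)/2$, a contradiction. ∎

The next result builds the kernels one agent at a time. Its scalar ingredient is Theorem A.1 in Appendix A.

**Lemma IV.3** (Design by elimination). Let $\mathcal F\in\{\mathcal F_1,\mathcal F_2\}$. For every admissible Laplacian, every $\beta\in(0,\bar\rho)$ and every $\epsilon_0>0$, there are $(\beta,\epsilon_0)$-modifications such that all entries of

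$$\mathbf W(s)=s(s\mathbf I+\mathbf K\mathbf L)^{-1}\mathbf K$$

belong to $\hat{\mathcal F}^+$. If $\mathcal F=\mathcal F_2$, then also $m_i\in\mathcal F_2$ for all $i$.

*Proof.* We use induction on the number of nodes. For one node, $\mathbf L=0$, and $\mu^0$ gives $W=\hat\mu^0$.

For more nodes, partition $\mathbf L$ as in Lemma II.2 and choose $\theta\in(\beta,\bar\rho)$. Take $\epsilon_1\le\epsilon_0$ small enough for Lemma IV.1 to apply to $\mathbf L$ with parameters $(\theta,\epsilon_1)$. The induction hypothesis for $\mathbf L^{\mathrm r}$ provides $(\theta,\epsilon_1)$-modifications for all agents but the first. These are also $(\beta,\epsilon_0)$-modifications. Denote the quantities of the reduced network by a superscript $\mathrm r$, and put

$$\mathbf h=\mathbf W^{\mathrm r}\mathbf a/d,\qquad \hat\nu=\mathbf a^\top\mathbf W^{\mathrm r}\mathbf a/d,\qquad F=s+\hat\nu+d\hat\mu_1.$$

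Then $\nu\in\mathcal F^+$.

For real $s>0$, the matrix $\mathbf Y=s\mathbf K^{-1}$ is positive diagonal, and $\mathbf W=s(\mathbf Y+\mathbf L)^{-1}$. Block inversion gives

$$\mathbf V:=s\big(\operatorname{Diag}(0,\mathbf Y^{\mathrm r})+\mathbf L\big)^{-1}=\begin{bmatrix}(s+\hat\nu)/d&\mathbf h^\top\\ \mathbf h&\mathbf W^{\mathrm r}\end{bmatrix}.$$

We have $\mathbf W^{-1}=\mathbf V^{-1}+\mathbf e_1\mathbf e_1^\top/\hat\mu_1$. The rank-one update formulas for the determinant and the inverse now give

$$\Phi=F\,\Phi^{\mathrm r},\qquad \mathbf W=\begin{bmatrix}(s+\hat\nu)\hat\xi/d&\hat\xi\,\mathbf h^\top\\ \hat\xi\,\mathbf h&\mathbf W^{\mathrm r}-d\,\hat g\,\mathbf h\mathbf h^\top\end{bmatrix}.\tag{6}$$

Here $\hat g=1/F$ and $\hat\xi=1-(s+\hat\nu)\hat g$. These identities extend analytically.

For the trial choice $\mu_1=\mu^0$, Lemma IV.1 gives $\Phi\ne0$ on $\operatorname{Re}s\ge-\theta$. By (6), $s+\hat\nu+d\hat\mu^0\ne0$ there. Theorem A.1 therefore provides a $(\beta,\epsilon_0)$-modification $\mu_1$ for which $g,\dot g\in\mathcal F$ and $s\hat{\dot g}\in\hat{\mathcal F}^+$, with $m_1\in\mathcal F_2$ in the second case. Since $s\hat g=1+\hat{\dot g}$,

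$$\xi=-\dot g-\nu*g\in\mathcal F,\qquad s\hat\xi=-s\hat{\dot g}-\hat\nu(1+\hat{\dot g})\in\hat{\mathcal F}^+.$$

Every entry of $\mathbf W$ in (6) is thus in $\hat{\mathcal F}^+$. ∎

For the kernels of Lemma IV.3 with small $\epsilon_0$, it follows that

$$\text{all entries of }\mathbf E\text{ and }\dot{\mathbf E}\text{ belong to }\mathcal F.\tag{7}$$

To see this, let $\boldsymbol\Omega$ be the matrix measure with transform $\mathbf W$. Since $s\hat{\mathbf X}-\mathbf I=-\mathbf W\mathbf L/s$, we have $\dot{\mathbf E}(t)=-\boldsymbol\Omega([0,t])\mathbf L$. By Lemma IV.1, both $\dot{\mathbf E}$ and $\mathbf E$ tend to zero. Hence $\dot{\mathbf E}(t)=\boldsymbol\Omega((t,\infty))\mathbf L$ and $\mathbf E(t)=-\int_t^\infty\dot{\mathbf E}$, which proves (7).

**Theorem IV.1** (Finite-time consensus with convex weights). Let $\mathcal G$ be a connected undirected graph and $\mu^0$ a baseline with margin $\bar\rho$. Let $\beta\in(0,\bar\rho)$ and $\epsilon>0$. There are probability kernels $\mu_1,\dots,\mu_N$, with $\|\mu_i\|_{1,\beta}<\infty$, and a time $T_{\mathrm s}<\infty$ such that the following hold for algorithm (1).

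(a) $\mathbf E(t)=\mathbf 0$ for all $t\ge T_{\mathrm s}$. Hence, if $t\ge T_{\mathrm s}$ and the references are constant on $[t-T_{\mathrm s},t]$, then $x^i(t)=\mathsf r^{\rm avg}(t)$ for every $i$.

(b) Property (P3) holds.

(c) If $\mu^0=\delta_0$, then (P1) and (P2) hold as well.

*Proof.* Take $\epsilon_0$ small enough for Lemma IV.1, and for Lemma IV.2 if $\mu^0=\delta_0$. Apply Lemma IV.3 with $\mathcal F=\mathcal F_1$. Part (a) follows from (7) and (2). Parts (b) and (c) follow from Lemmas IV.1 and IV.2. ∎

The kernels have infinite tails, but the tails can be cut at little cost. For large $H\ge T_{\mathrm s}$, move all the mass of $m_i$ beyond $H$ to the point $H$. This preserves (4), and hence (b) and (c). By causality, it leaves $\mathbf E$ unchanged on $[0,H]$. The truncated algorithm therefore satisfies

$$\sup_{t\ge T_{\mathrm s}}\|\mathbf E(t)\|\le C\mathrm e^{-\beta H},$$

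with $C$ independent of $H$. So any accuracy $\varepsilon$ is reached by the same time $T_{\mathrm s}$, using delays of length $O(\ln(1/\varepsilon))$.

We next determine the best asymptotic rate when the delays are bounded.

**Theorem IV.2** (Rate attainable with bounded delays). Under the hypotheses of Theorem IV.1, there are $c,H_0>0$, depending on $\mathcal G,\mu^0,\beta,\epsilon$, with the following property. For every $H\ge H_0$ there are probability kernels, each supported on finitely many points of $[0,H]$, for which the rate of (1) is at least $c\ln H$ and (P3) holds. If $\mu^0=\delta_0$, then (P1) and (P2) hold as well.

*Proof.* Choose $\epsilon_0$ as in the previous proof. Apply Lemma IV.3 with $\mathcal F=\mathcal F_2$ and $\epsilon_0/2$. By (7), $\mathbf Z=\mathbf R^\top\mathbf E\mathbf R$ and $\dot{\mathbf Z}$ have entries in $\mathcal F_2$. So $\hat{\mathbf Z}$ is entire and inverts $s\mathbf I+\hat{\mathbf A}$ everywhere. For $c'>0$ and $t\ge0$,

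$$(\rho+1)t-c't\ln(1+t)\le(\rho+1)\mathrm e^{(\rho+1)/c'}.$$

Hence there is a constant $C_1$ such that, for all $\rho\ge1$,

$$(1+|s|)\|\hat{\mathbf Z}(s)\|\le C_1\exp(\mathrm e^{C_1\rho})\quad\text{on }\operatorname{Re}s\ge-\rho.\tag{8}$$

Set $\rho=c\ln H$ and $\Delta=\mathrm e^{-(\rho+1)H}$. Let $m_i^H$ be the image of $m_i$ under the map $t\mapsto\min\{H,\Delta\lceil t/\Delta\rceil\}$. For large $H$, this map moves no mass into $(0,t_0]$ and increases $\|m_i\|_{1,\beta}$ by a factor of at most $2$. The new kernels are therefore finitely supported $(\beta,\epsilon_0)$-modifications, and Lemmas IV.1 and IV.2 apply to them.

Since $m_i\in\mathcal F_2$, for small $c$, large $H$ and $\operatorname{Re}s\ge-\rho$ we have

$$|\hat m_i^H(s)-\hat m_i(s)|\le|s|\Delta\,\mathrm e^{\rho H}+2\int_H^\infty\mathrm e^{\rho t}m_i(t)\,\mathrm dt\le C(1+|s|)\mathrm e^{-H}.$$

Together with (8), this gives $\|\hat{\mathbf Z}(\hat{\mathbf A}^H-\hat{\mathbf A})\|\le C\exp(H^{cC_1}-H)$. The bound is less than $1$ if $cC_1<1$ and $H$ is large. Then

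$$s\mathbf I+\hat{\mathbf A}^H=(s\mathbf I+\hat{\mathbf A})\big(\mathbf I+\hat{\mathbf Z}(\hat{\mathbf A}^H-\hat{\mathbf A})\big)$$

is invertible on $\operatorname{Re}s\ge-\rho$. Lemma II.1 and (5) show that the new error matrix is $O(\mathrm e^{-\rho t})$. ∎

The logarithmic order cannot be improved, even in a much larger class of algorithms.

**Theorem IV.3** (Ultimate bound on the rate). Let $N\ge2$, and let $\mathbf B$ be a real $N\times N$ matrix measure supported in $[0,H]$. Suppose that $\mathbf B\mathbf 1=\mathbf 0$ and $\sum_j\|B_{ij}\|_{1,0}\le b$ for every $i$, where $b>0$. If the resolvent $\mathbf X$ of $\mathbf B$ satisfies $\mathbf X(t)-\mathbf J=O(\mathrm e^{-\rho t})$, then

$$\rho\le10\,b\log_2\big(600(1+bH)\big).\tag{9}$$

For algorithm (1), one can take $b=2d_{\max}$. Consequently, on each fixed connected undirected graph, the best rate subject to (P1) and (P2) with delays at most $H$ is $\Theta(\ln H)$ as $H\to\infty$.

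*Proof.* The function $\Phi=\det(s\mathbf I+\hat{\mathbf B})/s$ is entire. We have $\hat{\mathbf X}=\mathbf J/s+\hat{\mathbf E}$, and $\mathbf J$ has rank one. So $s\det\hat{\mathbf X}$ is holomorphic on $\operatorname{Re}s>-\rho$. Its product with $\Phi$ equals $1$, so $\Phi$ has no zeros there.

We may assume $\rho\ge5b$. Let $n=\lfloor\rho/(5b)\rfloor$, and let $c_n$ be the $n$th Taylor coefficient of $\ln\Phi$ at $s=\rho$. We bound $|c_n|$ from both sides.

For real $s>b$,

$$\ln\Phi(s)=(N-1)\ln s+\sum_{l\ge1}\frac{(-1)^{l-1}}{l}\,\frac{\operatorname{tr}\hat{\mathbf B}(s)^l}{s^l}.$$

The measure $\operatorname{tr}\mathbf B^{*l}$ has total variation at most $Nb^l$. So the series is the transform of a function bounded in modulus by $N(\mathrm e^{bt}-1)/t$. Differentiating $n$ times and using $(1-b/\rho)^n\ge4/5$, we obtain

$$n|c_n|\ge\frac{N-1}{\rho^n}-N\Big(\frac1{(\rho-b)^n}-\frac1{\rho^n}\Big)\ge\frac{N}{4\rho^n}.$$

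On the circle $|s-\rho|=2\rho$, we have $|\Phi|\le(3\rho+b\mathrm e^{\rho H})^N/\rho$. At its center, $|\Phi(\rho)|\ge(\rho-b)^N/\rho$. By the maximum principle, $\ln|\Phi(s)/\Phi(\rho)|\le N(\rho H+\ln4)$ in the disc. Carathéodory's coefficient inequality gives

$$|c_n|\le\frac{2N(\rho H+\ln4)}{(2\rho)^n}.$$

Since $\rho\le10bn$, the two bounds imply

$$2^n\le8n(\rho H+\ln4)\le80n^2(1+bH).$$

As $n^2\le5\cdot2^{n/2}$, we get $2^{n/2}\le400(1+bH)$. Now $\rho<5b(n+1)$ yields (9). The last statement follows from (9) and Theorem IV.2. ∎

For contrast, classical arguments show that the agents need different kernels. Part (b) below uses the function-theoretic approach to simultaneous stabilization [21].

**Lemma IV.4** (Common kernels). Suppose $\lambda_2<\lambda_N$ and $\mu_1=\dots=\mu_N=\mu$.

(a) Algorithm (1) does not converge in finite time for all initial conditions.

(b) If $\mu$ has bounded support, the rate is at most $8\lambda_2\lambda_N/(\lambda_N-\lambda_2)$.

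*Proof.* (a) The modal responses $z_i$, with $\hat z_i=1/(s+\lambda_i\hat\mu)$, satisfy

$$\lambda_Nz_N-\lambda_2z_2=(\lambda_N-\lambda_2)\tfrac{\mathrm d}{\mathrm dt}(z_2*z_N).$$

Suppose their supports end at finite times $T_2,T_N>0$. By Titchmarsh's convolution theorem [22], the support of the right side ends at $T_2+T_N$. The left side vanishes after $\max\{T_2,T_N\}$, a contradiction.

(b) Let $\rho>0$ be below the rate. As in the previous proof, $\Phi=\prod_{i\ge2}(s+\lambda_i\hat\mu)$ has no zeros on $\operatorname{Re}s>-\rho$. On that half-plane, the function

$$\frac{(\lambda_N-\lambda_2)s}{\lambda_N(s+\lambda_2\hat\mu(s))}$$

is holomorphic, vanishes only at $0$, and omits the value $1$. By Hurwitz's theorem [23], a function on the unit disc with these properties has derivative of modulus at most $16$ at the origin. Substituting $s=2\rho z/(1-z)$ gives $2\rho(\lambda_N-\lambda_2)/(\lambda_2\lambda_N)\le16$. ∎

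**Remark IV.1** (What the acceleration costs). Property (P1) forces $T_{\mathrm s}\ge1/\rho_0$, as one sees by starting from an eigenvector for $\lambda_2$. Our construction gives no comparable upper bound. Its settling time can be long and can grow rapidly with $N$, and Theorem IV.2 uses a very large number of delays. By (P3), the response initially follows the baseline, so the gain appears at high accuracy. Exact termination also requires exact knowledge of $\mathbf L$.

## V. Numerical Example

Consider the five-agent network of [1], in which agent 1 is joined to every node of the cycle 2–3–4–5, with unit weights. Its nonzero Laplacian eigenvalues are $3,3,5,5$. The values below are computed from the formulas; no simulation is involved.

| Feedback | Best rate |
|---|---|
| Delay-free | $3$ |
| Convex, one common delay [1] | at most $3\mathrm e\approx8.15$ |
| Any common kernel of bounded support | at most $60$ |
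| Convex, agent-dependent, delays at most $H$ | $\Theta(\ln H)$ |
| Convex, agent-dependent, fading memory | finite-time convergence |

Eliminating agents $1,2,3,4$ in turn gives the pivots $d=4,\ 11/4,\ 24/11,\ 15/8$. Their product is $45$, the number of spanning trees. The design proceeds in the reverse order.

Take $\mu^0=\delta_0$, so that agent 5 uses no outdated feedback. Agent 4 faces the scalar problem with $d=15/8$ and $\nu=d\delta_0$. To illustrate Appendix B, take $\theta=5/2$ and $\eta=2/15$. Before truncation, the kernel is

$$\tfrac{13}{15}\delta_0+\tfrac13\mathrm e^{-5t/2}\,\mathrm dt,$$

and the function $P$ in (10) is $(s+3)^2+3/8$. The closed-loop response thus decays like $\mathrm e^{-3t}$, faster than the tail of the kernel. Cutting the response near a time $T$ changes the tail by a relative amount $O(\mathrm e^{-T/2})$, so the kernel stays positive for large $T$. Formula (6) then supplies the scalar problem for agent 3, and likewise for agents 2 and 1.

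## VI. Conclusion

On a known connected undirected graph, agent-dependent convex combinations of outdated feedback can remove the consensus error in finite time, within the effort and tracking bounds of the delay-free algorithm. With delays at most $H$, the optimal rate under these constraints has order $\ln H$. It remains open how short the settling time can be, how the constant in front of $\ln H$ depends on the graph, and whether the kernels can be designed from local information.

## References

[1] H. Moradian and S. S. Kia, "A study on accelerating average consensus algorithms using delayed feedback," arXiv:1912.04442, 2019.

[2] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[3] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, and S. Martínez, "Tutorial on dynamic average consensus," *IEEE Control Syst. Mag.*, vol. 39, 2019.

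[4] Y. Cao and W. Ren, "Multi-agent consensus using both current and outdated states with fixed and undirected interaction," *J. Intell. Robot. Syst.*, vol. 58, 2010.

[5] W. Qiao and R. Sipahi, "A linear time-invariant consensus dynamics with homogeneous delays: Analytical study and synthesis of rightmost eigenvalues," *SIAM J. Control Optim.*, vol. 51, 2013.

[6] H. Moradian and S. S. Kia, "On the positive effect of delay on the rate of convergence of a class of linear time-delayed systems," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[7] A. Ramírez and R. Sipahi, "Multiple intentional delays can facilitate fast consensus and noise reduction in a multiagent system," *IEEE Trans. Cybern.*, vol. 49, 2019.

[8] A. Sarlette, "Adding a single state memory optimally accelerates symmetric linear maps," arXiv:1412.0402, 2014.

[9] J.-W. Yi, L. Chai, and J. Zhang, "Convergence rate of accelerated average consensus with local node memory: Optimization and analytic solutions," arXiv:2110.09678, 2021.

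[10] A. N. Montanari, A. E. D. Barioni, C. Duan, and A. E. Motter, "Optimal flock formation induced by agent heterogeneity," arXiv:2504.12297, 2025.

[11] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, 2006.

[12] S. Sundaram and C. N. Hadjicostis, "Finite-time distributed consensus in graphs with time-invariant topologies," *Proc. American Control Conf.*, 2007.

[13] S. Segarra, A. G. Marques, and A. Ribeiro, "Distributed linear network operators using graph filters," arXiv:1510.03947, 2015.

[14] B. Zhou, W. Michiels, and J. Chen, "Fixed-time stabilization of linear delay systems by smooth periodic delayed feedback," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[15] A. Medvedev and H. Toivonen, "Continuous-time deadbeat observation problem with application to predictive control of systems with delay," *Kybernetika*, vol. 30, 1994.

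[16] E. Nobuyama, S. Shin, and T. Kitamori, "Deadbeat control of continuous-time systems: MIMO case," *Proc. IEEE Conf. Decision and Control*, 1996.

[17] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits Syst. I*, vol. 60, 2013.

[18] D. Q. Mayne, "The design of linear multivariable systems," *Automatica*, vol. 9, 1973.

[19] N. G. de Bruijn, "The asymptotic behaviour of a function occurring in the theory of primes," *J. Indian Math. Soc.*, vol. 15, 1951.

[20] G. Gripenberg, S.-O. Londen, and O. Staffans, *Volterra Integral and Functional Equations*. Cambridge Univ. Press, 1990.

[21] V. Blondel, *Simultaneous Stabilization of Linear Systems*. Springer, 1994.

[22] E. C. Titchmarsh, "The zeros of certain integral functions," *Proc. London Math. Soc.*, vol. 25, 1926.

[23] Z. Nehari, *Conformal Mapping*. McGraw-Hill, 1952.

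## Appendix A. The Scalar Design Problem

The following theorem is the step used in Lemma IV.3.

**Theorem A.1** (Design for one agent). Let $\mathcal F\in\{\mathcal F_1,\mathcal F_2\}$, $\nu\in\mathcal F^+$, $d>0$, $0<\beta<\theta<\bar\rho$ and $\epsilon_0>0$. Suppose that

$$F_0(s)=s+\hat\nu(s)+d\hat\mu^0(s)\ne0\quad\text{for }\operatorname{Re}s\ge-\theta.$$

Then there is a $(\beta,\epsilon_0)$-modification $\mu=(1-\eta)\mu^0+m$ for which the resolvent $g$ of $\nu+d\mu$ satisfies $g,\dot g\in\mathcal F$ and $s\hat{\dot g}\in\hat{\mathcal F}^+$. If $\mathcal F=\mathcal F_2$, then also $m\in\mathcal F_2$.

The case $\mathcal F_2$ relies on a positivity result. If $h=0$ and $\ell$ is the indicator of $[0,T]$, its equation is Dickman's, up to scaling. We must allow $\ell$ to change sign on an initial interval of fixed length.

**Lemma A.1** (Positivity). Let $A,B\ge1$ and $c>0$, and let $T$ be sufficiently large in terms of $A,B,c$. Suppose that the locally bounded measurable functions $\ell,\phi,h$ satisfy the following.

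1. $|\ell|\le B$, $\ell\ge\frac12$ on $[A,T]$, $\ell\ge0$ on $[T,T+1]$, and $\ell=0$ after $T+1$.
2. $|\phi|\le B$ on $[0,T]$, and $\phi\ge\frac12$ on $[A,T]$.
3. $|h|\le B$, and $h=0$ after $T+A$.
4. $t\phi(t)=h(t)+(\ell*\phi)(t)$ for $t>T$.

Then $\phi(t)\ge\mathrm e^{-ct\ln t}$ for all $t\ge T$.

## Appendix B. Proofs of Lemma A.1 and Theorem A.1

*Proof of Lemma A.1.* Put $S(t)=\int_{t-T}^{t-A}\phi$. We first show that, for $t>T$,

$$\phi(t)>0\quad\text{and}\quad t\phi(t)>S(t)/4.\tag{$\star$}$$

Let $\bar\phi$ be the supremum of $|\phi|$ on $(T,T+3A]$. Condition 4 gives $T\bar\phi\le B+B^2T+3AB\bar\phi$, so $\bar\phi\le2B^2$ for large $T$. For $t$ in this interval, let

$$S_0=\int_{3A}^{T-A}\phi(t-u)\,\mathrm du\ge(T-4A)/2.$$

Then $t\phi(t)\ge S_0/2-O(1)$ and $S(t)=S_0+O(1)$, with constants depending only on $A$ and $B$. So $(\star)$ holds on this interval, and $\phi\ge1/5$ on $[A,T+3A]$.

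After $T+A$, the function $\phi$ is continuous. While the second inequality in $(\star)$ holds, even non-strictly, $\phi$ cannot have a first zero, since $S$ would be positive there. So if $(\star)$ fails, there is a first $t>T+3A$ with $t\phi(t)=S(t)/4$, and $\phi>0$ on $[A,t]$. Write $S=S(t)$ and

$$S_+=\int_{t-A}^t\phi,\qquad S_-=\int_{t-T-A-1}^{t-T}\phi.$$

All three windows lie in $[A,t]$.

For $t'\in[t-A,t]$, condition 4 gives $t'\phi(t')\le B(S_-+S+S_+)$. Integrating over $t'$, we obtain

$$S_+\le\frac{4AB}{t}(S_-+S).$$

Next, we claim that $\phi(t')\ge S_-/(4t)$ for $t'\in[t-T+A,\,t-A-1]$.

- If $t'\ge T+A$, the window of $S(t')$ lies in $[A,t]$ and contains the window of $S_-$. The claim follows from $(\star)$ at $t'$.
- If $t'<T+A$, then $t<2T$. Hence $S_-\le B(A+1)$, while $\phi(t')\ge1/5$. The claim holds for large $T$.

Integrating the claim gives $S\ge TS_-/(8t)$, and therefore $S_+\le36AB\,S/T$. Conditions 1 and 4 now yield $t\phi(t)\ge S/2-BS_+>S/4$. This contradiction proves $(\star)$.

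Finally, let $\psi(t)=\mathrm e^{-ct\ln t}$ and $u_0=\max\{A,2/c\}$. For large $T$, we have $\phi\ge1/5>\psi$ on $[T/2,T+3A]$. Suppose that $t>T+3A$ is the first later time with $\phi(t)=\psi(t)$. Since $\psi(t-u)\ge t^{cu}\psi(t)$ for $0\le u<t$, $(\star)$ gives

$$\phi(t)>\frac1{4t}\int_{u_0}^{u_0+1}\psi(t-u)\,\mathrm du\ge\frac t4\,\psi(t)\ge\psi(t),$$

a contradiction. ∎

*Proof of Theorem A.1.*

**Step 1: adding an exponential tail.** For small $\eta>0$, put $\omega=\nu+(1-\eta)d\mu^0\in\mathcal F^+$ and $\kappa=d\eta\theta$. The kernel $(1-\eta)\mu^0+\eta\theta\mathrm e^{-\theta t}\mathrm dt$ has the characteristic function

$$F_1=s+\hat\omega+\frac{\kappa}{s+\theta}=\frac{P}{s+\theta},\qquad P=(s+\theta)(s+\hat\omega)+\kappa.\tag{10}$$

The entire function $F_0$ equals $s+O(1)$ on every right half-plane. Hence there is $\sigma_0>\theta$ such that $|F_0(s)|\ge c_0(1+|s|)$ on $\operatorname{Re}s\ge-\sigma_0$, for some $c_0>0$. Also $F_0(-\theta)>0$, because $F_0$ is real and has no zeros on $[-\theta,\infty)$.

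On this half-plane, $P=(s+\theta)F_0+O(\eta(1+|s|))$. So any zero of $P$ there satisfies $|s+\theta|=O(\eta)$. At such a zero,

$$s+\theta=-\frac{\kappa}{s+\hat\omega(s)}=-\frac{\kappa}{F_0(-\theta)+O(\eta)},$$

which has negative real part for small $\eta$. We fix such an $\eta$, also requiring $2\eta\theta/(\theta-\beta)\le\epsilon_0$. Then $P\ne0$ on $\operatorname{Re}s\ge-\sigma$ for some $\sigma>\theta$.

Define $p$ and $g_1$ by $\hat p=1/P$ and $\hat g_1=1/F_1$. They solve

$$\dot g_1=-\omega*g_1-\kappa p,\qquad\dot p=g_1-\theta p,\qquad g_1(0)=1,\quad p(0)=0.$$

This system has characteristic determinant $P$. By Lemma II.1, $p,\dot p,g_1,\dot g_1$ are $O(\mathrm e^{-\sigma t})$. The distributional derivative of $\dot g_1$ is $-\omega-\omega*\dot g_1-\kappa\dot p$. It consists of finitely many point masses and a function that is $O(\mathrm e^{-\sigma t})$. Choose $A_0>0$ beyond all point masses of $\omega$. On $[A_0,\infty)$, the function $p$ and its first three derivatives are $O(\mathrm e^{-\sigma t})$.

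**Step 2: truncation that preserves the mass.** Fix a smooth nonincreasing function $\chi$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $T>\max\{A_0,t_0\}$, define

$$(Q_Tf)(t)=(1-\chi(t-T))f(t)+c_T\dot\chi(t-T),\qquad c_T=\int(1-\chi(t-T))f(t)\,\mathrm dt.$$

This function vanishes on $[0,T]$, equals $f$ after $T+1$, and has integral zero. Exponentially decaying bounds on $f$ and its derivatives on $[A_0,\infty)$ pass to $Q_Tf$, with constants independent of $T$.

In both cases below, we construct $F=F_1(1+\hat v)$. The function $v$ will be absolutely continuous, will vanish on $[0,T]$, and will satisfy $\hat v(0)=0$. Then $F=s+\hat\omega+d\hat m$, where

$$d\,m(t)=\kappa\mathrm e^{-\theta t}+\dot v(t)+(\omega*v)(t)+\kappa\int_0^t\mathrm e^{-\theta(t-u)}v(u)\,\mathrm du.\tag{11}$$

Since $F(0)=F_1(0)$, the integral of $m$ is $\eta$. On $[0,T]$, we have $m(t)=\eta\theta\mathrm e^{-\theta t}$, so $m((0,t_0])\le\eta\theta t_0\le\eta/8$. It remains to check that $m\ge0$, that $\|m\|_{1,\beta}\le\epsilon_0$, and that $g$, defined by $\hat g=1/F$, has the stated properties.

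**Step 3: the case $\mathcal F_1$.** Let $q=Q_Tp$, and define $w$ by $\hat w=P\hat q$. Explicitly,

$$w=\ddot q+\theta\dot q+\omega*(\dot q+\theta q)+\kappa q.$$

Both $w$ and $\dot w$ vanish on $[0,T]$ and are $O(\mathrm e^{-\sigma t})$, uniformly in $T$. Since $\sigma>\theta$, they tend to zero in the $(1,\theta)$ and $(\infty,\theta)$ norms as $T\to\infty$. The same is then true of

$$v=\sum_{j\ge1}w^{*j}\qquad\text{and}\qquad\dot v=\dot w+\dot w*v.$$

Also $\hat v(0)=0$, because $\hat q(0)=0$. By (11),

$$m(t)=\eta\theta\mathrm e^{-\theta t}(1+o(1))$$

uniformly in $t$. So for large $T$, $m$ is positive and $\|m\|_{1,\beta}\le\epsilon_0$. Finally,

$$\hat g=\frac{1-\hat w}{F_1}=(s+\theta)(\hat p-\hat q).$$

Thus $g=g_1-\dot q-\theta q$ vanishes after $T+1$. Both $g$ and $\dot g$ are bounded, and by Step 1 the distributional derivative of $\dot g$ lies in $\mathcal F_1^+$. This settles the first case.

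**Step 4: the case $\mathcal F_2$.** Define $k_1$ by $\hat k_1=-F_1'/F_1=1/(s+\theta)-P'/P$. By (10),

$$k_1=\mathrm e^{-\theta t}-\dot p-\omega*p-g_1+(t\omega)*g_1.$$

Hence $k_1=\mathrm e^{-\theta t}+O(\mathrm e^{-\sigma t})$. On $[A_0,\infty)$, it is locally Lipschitz, with $\dot k_1=O(\mathrm e^{-\theta t})$. Let $q=Q_T(k_1/t)$ and

$$k=k_1-tq=\chi(t-T)k_1-c_T\,t\,\dot\chi(t-T).$$

For large $T$, we have $0<c_T=O(\mathrm e^{-\theta T}/T)$. So $k$ equals $k_1$ on $[0,T]$, is nonnegative on $[T,T+1]$, and vanishes afterwards. On $[A_0,\infty)$, both $k$ and $\dot k$ are $O(\mathrm e^{-\theta t})$, uniformly in $T$.

Set $F=F_1\mathrm e^{-\hat q}$, that is, $v=\sum_{j\ge1}(-q)^{*j}/j!$. Again $\hat v(0)=0$. Since $\beta<\theta$, the functions $q,\dot q$, and hence $v,\dot v$, tend to zero in the $(1,\beta)$ and $(\infty,\beta)$ norms. By (11), $m$ is bounded, and $\|m\|_{1,\beta}\le\epsilon_0$ for large $T$.

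By construction, $-F'/F=\hat k$. Split $\omega=\omega_{\rm a}+f_0$ into its point masses and a function $f_0\in\mathcal F_2$, and put $f=f_0+d\,m$. Inverting the identities $-F'=\hat kF$ and $\hat g'=\hat k\hat g$, we obtain

$$tf=\dot k+\omega_{\rm a}*k+k*f\quad(t>A_0),\qquad -tg=k*g.\tag{12}$$

The first equation holds almost everywhere. We change $f$ on a null set so that it holds for all $t>T$.

*Positivity.* Multiply the first equation in (12) by $\mathrm e^{\theta t}/\kappa$. This gives condition 4 of Lemma A.1, with

$$\phi=\mathrm e^{\theta t}f/\kappa,\qquad\ell=\mathrm e^{\theta t}k,\qquad h=\mathrm e^{\theta t}(\dot k+\omega_{\rm a}*k)/\kappa\quad(t>T).$$

On $[0,T]$, we have $\phi=1+\mathrm e^{\theta t}f_0/\kappa$ and $\ell=1+O(\mathrm e^{-(\sigma-\theta)t})$. Conditions 1–3 therefore hold with constants $A\ge A_0+1$ and $B$ that do not depend on $T$.

Since $f_0\in\mathcal F_2$ is fixed, there is $c>0$ with $\mathrm e^{\theta t}|f_0(t)|/\kappa\le\mathrm e^{-ct\ln t}$ for all large $t$. For large $T$, Lemma A.1 gives $f\ge|f_0|$ on $[T,\infty)$. Thus $m=(f-f_0)/d\ge0$ there, and we already know that $m>0$ on $[0,T]$.

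*Decay.* Fix such a $T$. By (12), each $z\in\{f,g\}$ is locally bounded and satisfies

$$t|z(t)|\le C\int_{t-T-1}^t|z|$$

for large $t$. Let $M_j$ be the supremum of $|z|$ on $[j(T+1),(j+1)(T+1)]$. Then $M_j\le(C/j)\max\{M_{j-1},M_j\}$, so $M_j\le(C/j)M_{j-1}$ for large $j$. Hence $M_j=O(C^j/j!)$, and $z\in\mathcal F_2$.

It follows that $m\in\mathcal F_2$ and $\nu+d\mu\in\mathcal F_2^+$. Consequently,

$$\dot g=-(\nu+d\mu)*g\in\mathcal F_2,\qquad s\hat{\dot g}=-(\hat\nu+d\hat\mu)(1+\hat{\dot g})\in\hat{\mathcal F}_2^+.$$

This settles the second case. ∎
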